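\documentclass[12pt]{article}
\usepackage{latexsym, amsmath, amsfonts, amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\bf The Worst-Case Length of DCA Sequences in Indefinite Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent {\bf Abstract.} For indefinite quadratic programs with a fixed number $n\geq 3$ of variables and $m$ linear constraints, the largest possible ratio between the length and the diameter of a feasible sequence produced by the {\it Proximal DC decomposition algorithm} is shown to have the exact order $m^{\lfloor (n-1)/2\rfloor}$. The lower bound comes from a problem with a Hessian of rank two and a single Karush-Kuhn-Tucker point, and it holds for all quadratic DC decompositions at once. The upper bound involves neither the objective function nor the decomposition parameter. For problems in the unit cube and sufficiently small $\varepsilon$, the worst-case number of iterations until a step of length at most $\varepsilon$ has the order $m^{\lfloor (n-1)/2\rfloor}/\varepsilon$. The same orders hold for the {\it Projection DC decomposition algorithm} with a parameter not smaller than the norm of the Hessian. If infinitely many linear constraints are allowed, bounded sequences of both algorithms still converge in the plane, but they can fail to converge in $\R^3$.
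\end{quote}

\section{Introduction}

Two simple local methods for the indefinite quadratic programming problem under linear constraints (IQP) were derived by Pham Dinh, Le Thi, and Akoa \cite{PLA} from the general DC (Difference-of-Convex-functions) algorithm, or DCA. Following \cite{CLY}, we call the projection method Algorithm~A and the proximal method Algorithm~B. Each of them has one parameter $\rho$.

\medskip
Their asymptotic behavior is well understood. When the IQP has a solution, every DCA sequence converges $R$-linearly to a Karush-Kuhn-Tucker (KKT) point. This is due to Tuan \cite{Tuan} for Algorithm~A and to Cuong, Lim, and Yen \cite[Theorem~3.3]{CLY} for Algorithm~B; see \cite[Theorem~2.5]{HTP} for inexact steps. The proof in \cite{CLY} shows that the {\it length}
$$\sum_{k\geq 0}\|x^{k+1}-x^k\|$$
is finite. Since it rests on a local error bound, it controls only a tail of this series, with constants that depend on all the data. For the same reason it does not say when the stopping test $\|x^{k+1}-x^k\|\leq\varepsilon$ of \cite[Section~5]{CLY} is met. This leads to the following question: {\it What is the best bound on the length of a DCA sequence, relative to its diameter, in terms of the number $n$ of variables and the number $m$ of constraints?} Throughout the paper,
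$$p:=\lfloor (n-1)/2\rfloor .$$

Our first aim is a lower bound. For $n\geq 3$ and $m\geq 6n$, we construct an IQP in the unit cube with a single KKT point, on which {\it the DCA sequence starting at the origin has length at least $\frac12(m/n)^p$, whichever quadratic DC decomposition is used}. The experiments in \cite{CLY} favor Algorithm~B and small values of $\rho$. In our example, neither choice can bring the length below this bound.

\medskip
Our second aim is to show that the example is essentially the worst one. For the same $n$ and $m$, {\it feasible iterates of Algorithm~B that stay in a unit cube have length at most $18^n(m/n)^p$}, for every quadratic objective and every admissible $\rho$. For Algorithm~A the bound is multiplied by $2+2\|Q\|/\rho$, where $Q$ is the Hessian. For fixed $n$ and small $\varepsilon$, we also determine the worst-case order of the number of iterations.

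\medskip
Our third aim is to decide whether the convergence theorem needs the number of constraints to be finite. For $n=2$ one has $p=0$, and it turns out that bounded sequences of both algorithms converge on every closed convex set. For $n=3$ we give a compact convex set and a concave quadratic function for which neither algorithm converges, for any admissible $\rho$ and any feasible initial point outside one face.

\medskip
Let us compare these results with earlier work. For a convex objective, proximal sequences are self-contracted, so their length is at most the diameter times a constant depending only on $n$ \cite{DDDL}. Our example shows that one negative eigenvalue destroys this property. Length bounds for unconstrained gradient descent under convexity or Polyak--{\L}ojasiewicz assumptions are given in \cite{GBR}. For general DC programs, the iteration bound of order $\varepsilon^{-2}$ is tight \cite{AKZ,GT}. Exponentially long transients of symmetric Hopfield networks of growing dimension were constructed in \cite{SO}. To our knowledge, the order of the length in terms of $m$ has not been determined before.

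\medskip
The work closest to our lower bound is that of Bach, Disser, Huiberts, and Mosis \cite{BDHM}. Using deformed products \cite{AZ}, they lift a fine polygonal approximation of a parabola to a polytope with few facets. An objective with one square term then forces the active-set method to visit every vertex. We borrow this idea, as well as the telescoping sum of sawtooth functions used by Yarotsky \cite{Yarotsky}. The argument in \cite{BDHM} excludes improving chords between vertices. This does not suffice for the DCA, whose iterates need not be vertices. We use tangent planes of a saddle surface, which are the inequalities of McCormick \cite{McCormick} in other coordinates, to make an entire sublevel set a thin tube around a long path.

\medskip
The upper bound follows the method of D'Acunto and Kurdyka \cite{DK}. They compare a gradient trajectory with the {\it talweg}, the curve of points of least slope on the level sets, and count the intersections of the talweg with hyperplanes; see also \cite{BDLM}. The sharp exponent comes from counting only the faces that meet a given hyperplane. Our example in $\R^3$ is reminiscent of the zigzag set of Cominetti, Roshchina, and Williamson \cite{CRW}, built for a question on cyclic projections. Nonconvergence examples for other methods, with specially constructed smooth functions, can be found in \cite{BP}.

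\medskip
Section 2 fixes the notation. The lower bound is proved in Section~3 and the upper bound in Section~4. Section~5 treats nonpolyhedral constraint sets.

\section{Preliminaries}

We study the problem
\begin{equation}\label{QP}
\min\Big\{f(x):=\frac12x^TQx+q^Tx\,:\,x\in C\Big\},
\end{equation}
where $Q\in\R^{n\times n}$ is symmetric, with smallest eigenvalue $\lambda_1(Q)$ and largest eigenvalue $\lambda_n(Q)$. In Sections~3 and~4, $C=\{x\,:\,Ax\geq b\}$ is a nonempty polyhedron given by $m$ inequalities. The present section applies to any nonempty closed convex set $C$. The norm is Euclidean, and a {\it cube} always has its edges parallel to the axes.

\medskip
Let $N_C(x)$ be the normal cone to $C$ at $x\in C$. The {\it slope} of the problem at $x$ is
$$S(x):=\min\{\|\nabla f(x)+\xi\|\,:\,\xi\in N_C(x)\}.$$
A {\it KKT point} is a point with $S(x)=0$. If $x+hv\in C$ for small $h>0$, then
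\begin{equation}\label{slope}
\langle\nabla f(x),v\rangle\geq -S(x)\|v\|.
\end{equation}

A {\it quadratic DC decomposition} is a representation $Q=Q_1-Q_2$ by symmetric matrices, with $Q_1$ positive definite and $Q_2$ positive semidefinite. The associated {\it DCA sequence} is given by
\begin{equation}\label{DCA}
x^{k+1}=\mathop{\rm argmin}_{x\in C}\Big\{f(x)+\frac12(x-x^k)^TQ_2(x-x^k)\Big\}.
\end{equation}
The minimizer is unique because the Hessian of this subproblem is $Q_1$. As $x^1\in C$ in any case, we always take $x^0\in C$. We write $d^k:=x^{k+1}-x^k$.

\medskip
{\bf Algorithm A.} Take $Q_1=\rho I$ and $Q_2=\rho I-Q$, where $\rho>0$ and $\rho\geq\lambda_n(Q)$.

\medskip
{\bf Algorithm B.} Take $Q_1=Q+\rho I$ and $Q_2=\rho I$, where $\rho>0$ and $\rho>-\lambda_1(Q)$.

\medskip
These values of $\rho$ are called {\it admissible}. The next lemma collects standard facts. We include the proof because we need the descent property along whole segments.

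\begin{Lemma}\label{basic} Every DCA sequence has the following properties:
\begin{itemize}
\item[{\rm (i)}] $S(x^{k+1})\leq\|Q_2\|\,\|d^k\|$;
\item[{\rm (ii)}] $f$ is nonincreasing along the segment from $x^k$ to $x^{k+1}$, and
$$f(x^k)-f(x^{k+1})\geq\frac12(d^k)^T(Q_1+Q_2)d^k;$$
\item[{\rm (iii)}] if $\{x^k\}$ is bounded, then $d^k\to0$ and all cluster points are KKT points.
\end{itemize}
\end{Lemma}
\noindent{\it Proof.} Put $d=d^k$. The optimality condition for \eqref{DCA} is
\begin{equation}\label{VI}
\langle\nabla f(x^k)+Q_1d,\,x-x^{k+1}\rangle\geq0\quad\forall x\in C.
\end{equation}
Since $\nabla f(x^k)+Q_1d=\nabla f(x^{k+1})+Q_2d$, this gives (i). Taking $x=x^k$ in \eqref{VI}, we get for $0\leq h\leq1$
$$\langle\nabla f(x^k+hd),d\rangle\leq-d^TQ_1d+h\,d^TQd=-(1-h)\,d^TQ_1d-h\,d^TQ_2d\leq 0.$$
Integration in $h$ gives (ii). If the sequence is bounded, (ii) implies $\sum_k\|d^k\|^2<\infty$, and one passes to the limit in \eqref{VI} along a convergent subsequence. $\hfill\Box$

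\begin{Definition} {\rm We denote by $L(n,m)$ the supremum of the ratios
$$\frac1D\sum_{k=0}^{K-1}\|x^{k+1}-x^k\|$$
over all IQPs with $n$ variables and at most $m$ constraints, all admissible $\rho$, and all iterates $x^0,\dots,x^K$ of Algorithm~B that lie in a cube of side $D>0$. For a given DCA sequence and $\varepsilon>0$, the {\it stopping time} $K_\varepsilon$ is the least $k\geq1$ with $\|x^k-x^{k-1}\|\leq\varepsilon$.}
\end{Definition}

\section{Lower Bound Theorem}

Let $n\geq3$ and $m\geq6n$. Put $N:=\lceil m/n\rceil$ and $M:=N^p$, so that $M\geq(m/n)^p$. Fix a number $\eta$ with
\begin{equation}\label{eta}
0<\eta\leq\frac1{64\,pM^2}.
\end{equation}
For an integer $i$, let $\sigma_i=0$ if $i$ is even and $\sigma_i=1$ if $i$ is odd.

\medskip
Suppose first that $n=2p+1$, and write $x=(t_0,\dots,t_p,y_1,\dots,y_p)$. The set $C$ is defined by $0\leq t_j\leq1$ for $j=0,\dots,p$, by $y_j\leq1$ for $j=1,\dots,p$, and by the linear inequalities
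\begin{equation}\label{constraints}
2N^2y_j\geq 2Ni\,t_{j-1}-i^2+\sigma_i(1-2t_j)\qquad(1\leq j\leq p,\ \ 0\leq i\leq N).
\end{equation}
The objective function is
\begin{equation}\label{objective}
f(x)=\sum_{j=1}^pN^{2-2j}y_j-\frac12t_0^2+\frac1{2M^2}t_p^2-\eta t_0.
\end{equation}
If $n=2p+2$, we add a variable $w\in[0,1]$ and the term $+w$ to $f$. This term is nonnegative and vanishes at every KKT point, so it does not affect the arguments below, and we omit it from the formulas.

\medskip
The number of constraints is at most $p(N+4)+4\leq m/2+3n\leq m$. The origin is feasible, and $f(0)=0$. The case $i=0$ of \eqref{constraints} shows that $C\subset[0,1]^n$. The matrix $Q$ has rank two, and $\|Q\|=-\lambda_1(Q)=1$.

\medskip
To explain the construction, put $g_j:=2N^2y_j-N^2t_{j-1}^2+t_j^2$. The squares telescope, so that
\begin{equation}\label{telescope}
f(x)=\frac12\sum_{j=1}^pN^{-2j}g_j-\eta t_0,
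\end{equation}
while \eqref{constraints} becomes
$$g_j\geq(t_j-\sigma_i)^2-(Nt_{j-1}-i)^2.$$
Let $\Lambda(u)\in[0,1]$ be the distance from $u\in\R$ to the even integers, and set
$$\Lambda_j:=\Lambda(Nt_{j-1}),\qquad e_j:=t_j-\Lambda_j.$$
Among $0,\dots,N$, the even integer nearest to $Nt_{j-1}$ is at distance $\Lambda_j$ and the nearest odd one is at distance $1-\Lambda_j$. Hence, for each $j$, the inequalities \eqref{constraints} are equivalent to
\begin{equation}\label{gap}
g_j\geq G_j:=\begin{cases}t_j^2-\Lambda_j^2&\mbox{if } e_j\geq0,\\ (1-t_j)^2-(1-\Lambda_j)^2&\mbox{if } e_j\leq0.\end{cases}
\end{equation}
In both cases $G_j\geq e_j^2$.

\medskip
The theorem rests on two lemmas. The first one confines a sublevel set to a tube in which $t_p$ oscillates $M$ times as $t_0$ runs through $[0,1]$.

\begin{Lemma}\label{tube} If $x\in C$ and $f(x)\leq\eta$, then $|t_p-\Lambda(Mt_0)|\leq\frac14$.
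\end{Lemma}
\noindent{\it Proof.} By \eqref{telescope} and \eqref{gap}, $\sum_jN^{-2j}e_j^2\leq4\eta$. The function $\Lambda$ is even, $2$-periodic, and $1$-Lipschitz. Since $\Lambda(u)$ differs from $u$ or from $-u$ by an even integer, $\Lambda(N\Lambda(u))=\Lambda(Nu)$. Therefore the numbers $E_j:=|t_j-\Lambda(N^jt_0)|$ satisfy $E_0=0$ and $E_j\leq|e_j|+NE_{j-1}$. The Cauchy-Schwarz inequality and \eqref{eta} give
$$E_p\leq M\sum_{j=1}^pN^{-j}|e_j|\leq M\sqrt{4p\eta}\leq\frac14. \eqno\Box$$

The second lemma shows that the algorithms cannot stall in the tube.

\begin{Lemma}\label{nostall} The problem has exactly one KKT point $x^*$. It is the global solution, and $f(x^*)=-\eta$. Moreover, $S(x)\geq\eta/(2M)$ at every $x\in C$ with $t_0<1$.
\end{Lemma}
\noindent{\it Proof.} Let $Y(t_{j-1},t_j)$ be the least value of $y_j$ allowed by \eqref{constraints}. The function $Y$ is a maximum of finitely many affine functions whose two partial derivatives are bounded in absolute value by $1$ and $N^{-2}$, respectively. Also $Y\leq(N^2+1)/(2N^2)<1$ on $[0,1]^2$.

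If $y_j>Y(t_{j-1},t_j)$ for some $j$, one can decrease $y_j$. Then \eqref{slope} gives $S(x)\geq N^{2-2j}\geq\eta/(2M)$. So assume that $y_j=Y(t_{j-1},t_j)$, that is, $g_j=G_j$, for all $j$. We replace each $t_j$ by $t_j+h\tau_j$, with $h\geq0$ small, and keep $y_j=Y(t_{j-1},t_j)$. For small $h$, the new point has the form $x+hv$. A dot will denote the right derivative at $h=0$.

Once $\tau_{j-1}$ has been chosen, $\Lambda_j$ is affine in $h$ for small $h$, and $|\dot\Lambda_j|=N|\tau_{j-1}|$. Consider the rule
\begin{equation}\label{rule}
\tau_j:=\dot\Lambda_j\ \ \mbox{if } e_j=0,\qquad \tau_j:=-{\rm sign}(e_j)\,|\dot\Lambda_j|\ \ \mbox{if } e_j\neq0.
\end{equation}
It keeps $t_j$ in $[0,1]$, and it gives $|\tau_j|=N|\tau_{j-1}|$. It also gives $\dot G_j\leq0$. Indeed, if $e_j=0$ then $G_j$ remains zero. If $e_j>0$ then
$$\dot G_j=-2t_j|\dot\Lambda_j|-2\Lambda_j\dot\Lambda_j\leq-2e_j|\dot\Lambda_j|\leq0,$$
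and the case $e_j<0$ is symmetric.

Suppose that $t_0<1$. Take $\tau_0=1$ and apply \eqref{rule} for $j=1,\dots,p$. By \eqref{telescope}, $\langle\nabla f(x),v\rangle\leq-\eta$. Since $|\tau_j|=N^j$ and $|\dot y_j|\leq N^{j-1}+N^{j-2}\leq N^j$, we have $\|v\|^2\leq2\sum_{j=0}^pN^{2j}\leq4M^2$. So \eqref{slope} yields $S(x)\geq\eta/(2M)$.

Suppose that $t_0=1$ and $e_j\neq0$ for some $j$. Take $\tau_0=\dots=\tau_{j-1}=0$ and $\tau_j=-{\rm sign}(e_j)$, and apply \eqref{rule} to the later indices. Then $\dot G_j=-2t_j<0$ if $e_j>0$, and $\dot G_j=-2(1-t_j)<0$ if $e_j<0$. Hence $x$ is not a KKT point.

Only one point remains, namely the point with $t_0=1$ and $e_j=g_j=0$ for all $j$. By \eqref{telescope}, it is a global solution with value $-\eta$. $\hfill\Box$

\begin{Theorem}\label{lower} Let $n\geq3$ and $m\geq6n$, and consider the IQP constructed above.
\begin{itemize}
\item[{\rm (a)}] For every $\eta$ satisfying \eqref{eta} and every quadratic DC decomposition, the DCA sequence with $x^0=0$ converges to $x^*$ and reaches the face $\{t_0=1\}$. If $x^K$ is the first iterate on that face, then
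$$\sum_{k=0}^{K-1}\|x^{k+1}-x^k\|\geq\frac M2\qquad\mbox{and}\qquad K>\frac M3.$$
\item[{\rm (b)}] Let $\rho>1$ and $0<\varepsilon\leq(512\,\rho\, pM^3)^{-1}$, and take $\eta=8\rho M\varepsilon$. Then both Algorithm~A and Algorithm~B, with the parameter $\rho$ and $x^0=0$, satisfy
$$K_\varepsilon\geq\frac M{64\,\varepsilon}.$$
\end{itemize}
\end{Theorem}
\noindent{\it Proof.} (a) The set $C$ is compact and contains only one KKT point, so $x^k\to x^*$ by Lemma~\ref{basic}(iii). As long as $t_0<1$ at $x^{k+1}$, Lemmas~\ref{basic}(i) and~\ref{nostall} give
\begin{equation}\label{longstep}
\|Q_2\|\,\|d^k\|\geq\frac\eta{2M}.
\end{equation}
Since $d^k\to0$, the index $K$ is finite.

By Lemma~\ref{basic}(ii), $f\leq0$ on the whole polygonal path through $x^0,\dots,x^K$. For $i=0,\dots,M$, consider the first point of this path with $t_0=i/M$. These points are met in the order of $i$, and Lemma~\ref{tube} gives $|t_p-\sigma_i|\leq\frac14$ at the $i$-th one. Two consecutive points are therefore at distance at least $\frac12$, and the length of the path is at least $M/2$.

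If $t_0$ changed by $3/M$ or more along one segment of the path, this segment would contain three points with $t_0=(i-1)/M$, $i/M$, $(i+1)/M$ for some $i$. The value of $t_p$ at the middle point would be the average of the other two values. It would then lie within $\frac14$ of both $\sigma_i$ and $1-\sigma_i$, which is impossible. Hence $K>M/3$.

(b) The number $\eta$ satisfies \eqref{eta}, and $\rho$ is admissible for both algorithms. For both of them, $\|Q_2\|\leq2\rho$ and $\lambda_1(Q_1+Q_2)\geq\rho$. By \eqref{longstep}, $\|x^k-x^{k-1}\|\geq2\varepsilon$ for $1\leq k<K$, so $K_\varepsilon\geq K$. By Lemma~\ref{basic}(ii),
$$\sum_{k\geq0}\|d^k\|^2\leq\frac2\rho\big(f(0)-f(x^*)\big)=16M\varepsilon.$$
From (a) and the Cauchy-Schwarz inequality we obtain $M^2/4\leq16M\varepsilon K$, which is the assertion. $\hfill\Box$

\begin{Remark} {\rm The length estimate uses only the descent property. By Lemma~\ref{tube}, every continuous path in $\{x\in C\,:\,f(x)\leq\eta\}$ that joins a point with $t_0\leq1/M$ to $x^*$ has length at least $(M-1)/2$. This covers all feasible initial points near the origin. It also covers sequences converging to $x^*$ for which the decomposition is changed at every step.}
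\end{Remark}

\section{Sharpness of the Lower Bound}

We will use the following consequence of the Upper Bound Theorem.

\begin{Lemma}\label{UBT} {\rm (See \cite{McMullen})} A $d$-dimensional polytope with at most $m$ facets has at most $2\binom m{\lfloor d/2\rfloor}$ vertices.
\end{Lemma}

In the next two lemmas, $C=\{x\,:\,Ax\geq b\}$ is a nonempty polytope. The constraints active at points near $x$ are active at $x$, so $S$ is lower semicontinuous on $C$. Hence the function
$$\theta(u):=\min\{S(x)\,:\,x\in C,\ f(x)=u\},\qquad u\in f(C),$$
is well defined and lower semicontinuous. We put $1/0=\infty$.

\medskip
First we bound a single step by an integral of $1/\theta$. The proof uses De Giorgi's interpolation of a proximal step; see \cite[Chapter~3]{AGS}.

\begin{Lemma}\label{step} Let $x\in C$, and let $x^+$ be the next iterate of Algorithm~A or~B with an admissible $\rho$. Then
$$\|x^+-x\|\leq\kappa\int_{f(x^+)}^{f(x)}\frac{du}{\theta(u)},$$
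where $\kappa=1$ for Algorithm~B and $\kappa=2+2\|Q\|/\rho$ for Algorithm~A.
\end{Lemma}
\noindent{\it Proof.} Fix $\bar\rho>\max\{0,-\lambda_1(Q)\}$. For $0\leq\tau\leq1/\bar\rho$, let $z(\tau)$ minimize $\tau f(z)+\frac12\|z-x\|^2$ over $C$. Thus $z(0)=x$. Adding the optimality conditions at $z_1=z(\tau_1)$ and $z_2=z(\tau_2)$ gives
$$\langle(I+\tau_1Q)(z_1-z_2),z_1-z_2\rangle\leq|\tau_1-\tau_2|\,\|\nabla f(z_2)\|\,\|z_1-z_2\|.$$
The matrices $I+\tau Q$ are uniformly positive definite, so $z(\cdot)$ is Lipschitz. The same is then true of $r(\tau):=\|z(\tau)-x\|$ and $\varphi(\tau):=f(z(\tau))$. For $0<\tau_1<\tau_2$, comparing each minimizer with the other yields
$$\frac{r(\tau_2)^2-r(\tau_1)^2}{2\tau_2}\leq\varphi(\tau_1)-\varphi(\tau_2)\leq\frac{r(\tau_2)^2-r(\tau_1)^2}{2\tau_1}.$$
Therefore $r$ is nondecreasing, $\varphi$ is nonincreasing, and $-\varphi'=rr'/\tau$ almost everywhere. The optimality condition also gives
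$$\theta(\varphi(\tau))\leq S(z(\tau))\leq r(\tau)/\tau.$$
At almost every $\tau$ with $r'(\tau)>0$ we have $r(\tau)>0$, and hence $r'\leq-\varphi'/\theta(\varphi)$. Integration and the substitution $u=\varphi(\tau)$ show that
\begin{equation}\label{path}
\|z(\tau)-x\|\leq\int_{f(z(\tau))}^{f(x)}\frac{du}{\theta(u)}\qquad(0\leq\tau\leq1/\bar\rho).
\end{equation}
For Algorithm~B, take $\bar\rho=\rho$ and $\tau=1/\rho$.

For Algorithm~A, take $\bar\rho=\rho+\|Q\|$ and put $d=x^+-x$. By \eqref{path}, it suffices to find a point $z=z(\tau)$ with $f(z)\geq f(x^+)$ and $\|d\|\leq\kappa\|z-x\|$.

If $f(z(1/\bar\rho))\geq f(x^+)$, let $z=z(1/\bar\rho)$ and $e=z-x$. Adding the optimality conditions at $x^+$ and $z$, we get $\langle\rho d-(Q+\bar\rho I)e,\,e-d\rangle\geq0$. As $Q+\bar\rho I$ is positive definite,
$$\rho\|d\|^2\leq(\rho+\bar\rho+\|Q\|)\,\|d\|\,\|e\|=\rho\kappa\,\|d\|\,\|e\|.$$

Otherwise, by continuity, $f(z)=f(x^+)$ for some $z=z(\tau)$. The objective in \eqref{DCA} has the Hessian $\rho I$ and is minimized over $C$ at $x^+$. Comparing its values at $z$ and $x^+$ gives
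$$\rho\|z-x^+\|^2\leq(z-x)^TQ_2(z-x)\leq(\rho+\|Q\|)\,\|z-x\|^2.$$
Thus $\|d\|\leq\big(1+\sqrt{1+\|Q\|/\rho}\,\big)\|z-x\|\leq\kappa\|z-x\|$. $\hfill\Box$

\medskip
Next we bound the whole integral independently of $f$.

\begin{Lemma}\label{talweg} Suppose that $C$ is given by $m$ inequalities and lies in a cube of side $D$, and that the active rows of $A$ are linearly independent at every point of $C$. Then
$$\int_{f(C)}\frac{du}{\theta(u)}\leq2n^23^{n-1}\binom mp D.$$
\end{Lemma}
\noindent{\it Proof.} Let $F_\alpha$ be the set of points of $C$ whose active index set is exactly $\alpha$. We consider only those $\alpha$ for which this {\it pseudo-face} is nonempty. It is relatively open in the affine space $V_\alpha:=\{x\,:\,A_\alpha x=b_\alpha\}$. For $\beta\subset\alpha$, let $\Pi_\beta$ be the orthogonal projector onto $\ker A_\beta$. Fix $\delta>0$ and put $\theta_\delta:=(\theta^2+\delta nD^2)^{1/2}$.

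\medskip
{\it Step 1: A rational curve for each pair $\beta\subset\alpha$.} For $c\in\R^n$, define
$$H_\beta(x):=\|\Pi_\beta\nabla f(x)\|^2+\delta\|x-c\|^2.$$
This is a strongly convex quadratic function whose Hessian does not depend on $c$. Its minimizer $a$ over $V_\alpha$ is an affine function of $c$. This affine function maps onto $V_\alpha$, because $c$ can be chosen to make $\nabla H_\beta$ vanish at any prescribed point. By simultaneous diagonalization, $\ker A_\alpha$ has a basis $\{w_j\}$, independent of $c$, such that
$$H_\beta\Big(a+\sum_j\xi_jw_j\Big)=H_\beta(a)+\frac12\sum_j\xi_j^2,$$
$$f\Big(a+\sum_j\xi_jw_j\Big)=f(a)+\sum_j\Big(\gamma_j\xi_j+\frac12\mu_j\xi_j^2\Big).$$
Here $\mu_j=w_j^TQw_j$ and $\gamma_j=\langle\nabla f(a),w_j\rangle$. If $\mu_j\neq0$, then $\gamma_j$ is a nonconstant affine function of $c$. By avoiding finitely many hyperplanes, we fix $c$ in the cube so that, for all pairs $(\alpha,\beta)$, one has $\gamma_j\neq0$ whenever $\mu_j\neq0$.

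Suppose that $x\in V_\alpha$ and $\lambda\in\R$ satisfy
\begin{equation}\label{Lagrange}
\Pi_\alpha\nabla H_\beta(x)=\lambda\,\Pi_\alpha\nabla f(x).
\end{equation}
In our coordinates this reads $(1-\lambda\mu_j)\xi_j=\lambda\gamma_j$. The choice of $c$ excludes $\lambda\mu_j=1$, so
$$x=X^{\alpha,\beta}(\lambda):=a+\sum_j\frac{\lambda\gamma_j}{1-\lambda\mu_j}\,w_j.$$
Each coordinate of $X^{\alpha,\beta}$ is a quotient of polynomials of degree at most $n$. It is therefore constant, or it takes each value at most $n$ times.

\medskip
{\it Step 2: The curves contain a point of almost least slope on almost every level.} For $u\in f(C)$, let $x_u$ minimize $S(x)^2+\delta\|x-c\|^2$ over $\{x\in C\,:\,f(x)=u\}$. Then $S(x_u)\leq\theta_\delta(u)$. Let $\alpha$ be the active set of $x_u$.

On $F_\alpha$, the value $S(x)^2$ is the squared distance from $\nabla f(x)$ to the fixed convex cone generated by $A_i^T$, $i\in\alpha$. This squared distance is a continuously differentiable function of $x$, with gradient $2Q(\nabla f(x)-\nu)$, where $\nu$ is the nearest point of the cone. At $x=x_u$, let $\beta$ be the set of indices whose coefficients in $\nu$ are positive. Then $\nabla f(x_u)-\nu$ is orthogonal to $A_i^T$ for $i\in\beta$, so it equals $\Pi_\beta\nabla f(x_u)$. Consequently, the function minimized by $x_u$ has the same derivative along $V_\alpha$ at $x_u$ as $H_\beta$.

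By the Lagrange multiplier rule, either $\Pi_\alpha\nabla f(x_u)=0$ or $x_u$ satisfies \eqref{Lagrange} for some $\lambda$. The first case occurs for at most one $u$ for each $\alpha$, since a quadratic function on $V_\alpha$ has at most one critical value. For $X=X^{\alpha,\beta}$, define the Borel set
$$E^{\alpha,\beta}:=\big\{\lambda\,:\,X(\lambda)\in F_\alpha,\ \ S(X(\lambda))\leq\theta_\delta\big(f(X(\lambda))\big)\big\}.$$
We have shown that the sets $f(X^{\alpha,\beta}(E^{\alpha,\beta}))$ cover all but finitely many points of $f(C)$.

For $\lambda\in E^{\alpha,\beta}$, the vector $X'(\lambda)\in\ker A_\alpha$ is orthogonal to $N_C(X(\lambda))$. Hence
$$|(f\circ X)'|\leq S(X)\,\|X'\|\leq\theta_\delta(f\circ X)\,\|X'\|.$$
Applying the one-dimensional area formula first to $f\circ X$ and then to the coordinates $X_i$, we obtain
\begin{equation}\label{count}
\int_{f(C)}\frac{du}{\theta_\delta(u)}\leq\sum_{\alpha,\beta}\int_{E^{\alpha,\beta}}\sum_{i=1}^n\big|(X_i^{\alpha,\beta})'(\lambda)\big|\,d\lambda=\sum_{i=1}^n\int_\R J_i(v)\,dv.
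\end{equation}
Here $J_i(v)$ is the number of triples $(\alpha,\beta,\lambda)$ with $\lambda\in E^{\alpha,\beta}$ and $X_i^{\alpha,\beta}(\lambda)=v$.

\medskip
{\it Step 3: Counting in a hyperplane.} The function $J_i$ vanishes outside an interval of length $D$. Discard the finitely many $v$ that are the $i$-th coordinate of a vertex of $C$ or the value of a constant function $X_i^{\alpha,\beta}$. For any other $v$, a pair $(\alpha,\beta)$ contributes at most $n$ to $J_i(v)$. It contributes nothing unless $F_\alpha$ meets the section $C\cap\{x_i=v\}$.

If this section is nonempty, it is an $(n-1)$-dimensional polytope with at most $m$ facets. By Lemma~\ref{UBT}, it has at most $2\binom mp$ vertices. Each of them lies inside an edge of $C$ and so has exactly $n-1$ active constraints. If $F_\alpha$ meets the section, then $\alpha$ is contained in the active set of one of these vertices. A set of $n-1$ indices contains $3^{n-1}$ pairs $\beta\subset\alpha$. Thus $J_i(v)\leq2n3^{n-1}\binom mp$.

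Inserting this in \eqref{count} gives the asserted bound with $\theta_\delta$ in place of $\theta$. Let $\delta\downarrow0$ and use monotone convergence. $\hfill\Box$

\begin{Theorem}\label{upper} Consider any IQP with $n\geq1$ variables and $m$ linear constraints. Let $x^0,\dots,x^K\in C$ be iterates of Algorithm~A or~B, with an admissible $\rho$, that lie in a cube of side $D$. Then
$$\sum_{k=0}^{K-1}\|x^{k+1}-x^k\|\leq2\kappa\,n^23^{n-1}\binom{m+2n}pD,$$
where $\kappa=1$ for Algorithm~B and $\kappa=2+2\|Q\|/\rho$ for Algorithm~A.
\end{Theorem}
\noindent{\it Proof.} Append the $2n$ inequalities of the cube to those of $C$, and call the resulting polytope $C_0=\{x\,:\,\tilde Ax\geq\tilde b\}$. Replacing $C$ by $C_0$ does not change $x^1,\dots,x^K$, since these minimizers belong to $C_0$.

For a vector $\omega>0$, put $C_\omega:=\{x\,:\,\tilde Ax\geq\tilde b-\omega\}$. This polytope contains $C_0$ and lies in a cube of side $D+2\|\omega\|$. If $\omega$ avoids finitely many hyperplanes, no linearly dependent set of rows can be active at one point. For such $\omega$, run the algorithm on $C_\omega$ from $x^0$, and denote the iterates by $x_\omega^k$. The values $f(x_\omega^k)$ are nonincreasing. Summing the inequalities of Lemma~\ref{step} and using Lemma~\ref{talweg}, we get
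$$\sum_{k=0}^{K-1}\|x_\omega^{k+1}-x_\omega^k\|\leq2\kappa\,n^23^{n-1}\binom{m+2n}p(D+2\|\omega\|).$$

It remains to check that $x_\omega^k\to x^k$ as $\omega\to0$. Suppose that this holds for some $k<K$. Every cluster point of the bounded family $x_\omega^{k+1}$ lies in $C_0$. As $C_0\subset C_\omega$, it minimizes the objective in \eqref{DCA} over $C_0$, and so it equals $x^{k+1}$. The claim follows by induction. $\hfill\Box$

\medskip
If the IQP has a solution, the whole DCA sequence is bounded by \cite{CLY,Tuan}, so Theorem~\ref{upper} bounds its total length. We can now state the two-sided result.

\begin{Corollary}\label{main} Let $n\geq3$ and $m\geq6n$. Then
$$\frac12\Big(\frac mn\Big)^{\lfloor(n-1)/2\rfloor}\leq L(n,m)\leq18^n\Big(\frac mn\Big)^{\lfloor(n-1)/2\rfloor}.$$
If $C\subset[0,1]^n$ is given by at most $m$ inequalities, then Algorithm~B satisfies
$$K_\varepsilon\leq1+18^n\Big(\frac mn\Big)^p\frac1\varepsilon$$
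for all $Q$, $q$, $x^0\in C$, $\varepsilon>0$, and all admissible $\rho$. For every sufficiently small $\varepsilon>0$, depending on $n$ and $m$, some such data give $K_\varepsilon\geq(m/n)^p/(64\varepsilon)$. These bounds on the length and on $K_\varepsilon$ also hold for Algorithm~A with $\rho\geq\|Q\|$, if $18^n$ is replaced by $4\cdot18^n$.
\end{Corollary}
\noindent{\it Proof.} The lower bounds follow from Theorem~\ref{lower} with $\rho=2$. Since $m+2n\leq4m/3$ and $p\geq n/4$,
$$\binom{m+2n}p\leq\Big(\frac{3(m+2n)}p\Big)^p\leq16^p\Big(\frac mn\Big)^p\leq4^{n-1}\Big(\frac mn\Big)^p.$$
As $2n^212^{n-1}\leq18^n$, Theorem~\ref{upper} gives the upper bounds on the length. The bounds on $K_\varepsilon$ follow, because the first $K_\varepsilon-1$ steps are longer than $\varepsilon$. $\hfill\Box$

\medskip
In particular, the worst-case length grows linearly with $m$ for $n=3$ and for $n=4$, although a four-dimensional polytope can have a quadratic number of edges.

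\section{Further Analysis}

We now let $C$ in \eqref{QP} be an arbitrary nonempty closed convex set. For $n=2$, the bound in Theorem~\ref{upper} does not depend on $m$, and so it survives.

\begin{Theorem}\label{plane} Let $C\subset\R^2$ be closed and convex. If a sequence generated by Algorithm~A or~B with an admissible $\rho$ lies in a square of side $D$, then its length is at most $24\kappa D$, with $\kappa$ as in Theorem~\ref{upper}. In particular, it converges to a KKT point.
\end{Theorem}
\noindent{\it Proof.} The points $x^0,\dots,x^K$ are also iterates of the same algorithm on their convex hull, which is given by finitely many linear inequalities. Apply Theorem~\ref{upper} with $n=2$ and $p=0$, let $K\to\infty$, and use Lemma~\ref{basic}(iii). $\hfill\Box$

\medskip
In $\R^3$ the situation is different. Write $x=(t,s,y)$. For $i=0,1,2,\dots$, put $a_i:=2^{-i}$ and
$$\ell_i(t,s):=a_it-\frac{a_i^2}{100}\big(35+2(-1)^is\big).$$
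On the rectangle $R:=[0,\frac34]\times[-1,1]$, the function $g:=\sup_i\ell_i$ is convex, Lipschitz, and nondecreasing in $t$, and $0\leq g<1$. Let
\begin{equation}\label{example}
C:=\{(t,s,y)\,:\,(t,s)\in R,\ g(t,s)\leq y\leq1\},\qquad f(x):=y-\frac12t^2.
\end{equation}
The set $C$ is compact and convex, and it is given by countably many linear inequalities. A direct computation shows that
$$\ell_i-\ell_{i+1}=\frac{a_i}2\big(t-b_i(s)\big),\qquad\mbox{where}\quad b_i(s):=\frac{a_i}{40}\big(21+2(-1)^is\big).$$
The numbers $b_i(s)$ decrease strictly to $0$. Hence $g=\ell_0$ for $t\geq b_0(s)$, and $g=\ell_i$ for $b_i(s)\leq t\leq b_{i-1}(s)$ when $i\geq1$. In particular,
\begin{equation}\label{Lip}
g(\cdot,s)\ \mbox{ is Lipschitz with constant }a_i/2\ \mbox{ on }[0,b_i(s)].
\end{equation}

\begin{Lemma}\label{KKTex} Every KKT point of problem \eqref{example} has $t=y=0$.
\end{Lemma}
\noindent{\it Proof.} A KKT point $(t,s,y)$ minimizes $y'-tt'$ over $(t',s',y')\in C$. So $y=g(t,s)$, and $(t,s)$ minimizes $g(t',s')-tt'$ over $R$. Since $g(0,s)=0$, it suffices to exclude $t>0$.

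If $t>b_0(s)$, the derivative with respect to $t'$ equals $1-t>0$, which is impossible. Let $0<t\leq b_0(s)$. Near $(t,s)$, the function $g$ is the maximum of one or two of the $\ell_i$. It has a subgradient of the form $(t,\zeta)$, where $s=-{\rm sign}\,\zeta$ if $\zeta\neq0$.

Suppose that $b_i(s)<t<b_{i-1}(s)$, and put $\sigma=(-1)^i$. Then $t=a_i$ and $\zeta=-\sigma a_i^2/50$, so $s=\sigma$. But then $b_{i-1}(s)=\frac{19}{20}a_i<t$, a contradiction.

Suppose that $t=b_i(s)$, and again put $\sigma=(-1)^i$. Then $(t,\zeta)=w\nabla\ell_i+(1-w)\nabla\ell_{i+1}$ with $w\in[0,1]$. The first component gives $w=(1+2\sigma s)/20\leq3/20$. The second one gives $\zeta=\sigma a_i^2(1-5w)/200$, which has the sign $\sigma$. So $s=-\sigma$ and $w<0$, again a contradiction. $\hfill\Box$

\begin{Theorem}\label{space} Apply Algorithm~A or~B with any admissible $\rho$ to problem \eqref{example}, starting at any point of $C$ with $t>0$. Then the DCA sequence does not converge, and its cluster points form a segment of positive length.
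\end{Theorem}
\noindent{\it Proof.} Write $x^k=(t^k,s^k,y^k)$. For both algorithms, $Q_1={\rm diag}(\rho_1,\rho,\rho)$ with some $\rho_1>0$. We first prove the implication
\begin{equation}\label{cross}
t^{k+1}<\min\{t^k,\,b_i(s^{k+1})\}\quad\Longrightarrow\quad t^k\leq\frac{a_i}2\big(1+\rho\|d^k\|\big).
\end{equation}
Let $\bar t$ denote the minimum on the left, and put $\bar y:=\max\{y^{k+1},g(\bar t,s^{k+1})\}$. Then $(\bar t,s^{k+1},\bar y)\in C$, and \eqref{Lip} gives $0\leq\bar y-y^{k+1}\leq\frac{a_i}2(\bar t-t^{k+1})$. Using this point in \eqref{VI}, we obtain
$$\big[t^k+\rho_1(t^k-t^{k+1})\big](\bar t-t^{k+1})\leq\big[1+\rho(y^{k+1}-y^k)\big](\bar y-y^{k+1}).$$
Division by $\bar t-t^{k+1}>0$ proves \eqref{cross}.

If $t^k>0=t^{k+1}$, then \eqref{cross} applies for every $i$ and forces $t^k=0$. Hence $t^k>0$ for all $k$. On the other hand, Lemmas~\ref{basic}(iii) and~\ref{KKTex} show that $d^k\to0$ and $t^k\to0$.

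Suppose that $s^k\to s^*$. Choose $\sigma\in\{-1,1\}$ with $\sigma s^*\geq0$. There is $k_0$ such that
$$\sigma s^k\geq-\frac1{10}\quad\mbox{and}\quad\rho\|d^k\|<\frac1{25}\qquad\forall k\geq k_0.$$
Choose $i$ with $(-1)^i=\sigma$ and $\frac{13}{25}a_i\leq t^{k_0}$. Then $b_i(s^k)\geq\frac{13}{25}a_i$ for all $k\geq k_0$. As $t^k\to0$, there is $k\geq k_0$ with $t^{k+1}<\frac{13}{25}a_i\leq t^k$. For this $k$, \eqref{cross} gives $t^k<\frac{13}{25}a_i$, a contradiction. So the sequence does not converge.

The cluster set of a bounded sequence with $d^k\to0$ is compact and connected. Here it lies on the line $\{t=y=0\}$ and has more than one point, so it is a segment of positive length. $\hfill\Box$

\medskip
Three questions remain open. The two bounds for $L(n,m)$ differ by a factor exponential in $n$. The lower bound for $K_\varepsilon$ is proved only in the range of $\varepsilon$ given in Theorem~\ref{lower}(b). Finally, we do not know whether the factor $2+2\|Q\|/\rho$ for Algorithm~A can be replaced by a constant depending only on $n$ when $\lambda_n(Q)\leq\rho<\|Q\|$.

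\end{document}
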